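\documentclass[11pt,reqno]{amsart}
\usepackage[square]{natbib}
\usepackage{fullpage,times,amssymb,amsmath,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Risk}{\mathcal{R}}

\title{Minimax Extrapolation of Noisy Linear Iterations in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An extrapolation method estimates the limit of an iterative algorithm from a single run. We determine how long this run must be for gradient descent on a strongly convex quadratic, when each step is perturbed by noise with bounded conditional bias and covariance. Our lower bound applies to all methods. It is attained, up to an absolute constant, by regularized nonlinear acceleration applied to moving averages of the iterates. This holds for every dimension and variance, as soon as the inverse condition number, the target accuracy, and the ratio of the bias to their product are below explicit constants. In fixed dimension $d$, bias and variance enter the complexity with different exponents, $1/d$ and $1/(2d+1)$. We then give an example where the usual algorithm, applied to consecutive iterates, is slower by a power of the condition number for every value of its regularization parameter. Finally, for bounded perturbations in fixed dimension, we compute the exact asymptotic minimax error of runs that are short compared with the condition number.
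\end{abstract}

\maketitle

\section{Introduction}

Suppose that a gradient method with inexact gradients is used to solve
\[
\min_{x\in\reals^d}\ \tfrac12 (x-x^*)^TA(x-x^*),\qquad \kappa I\preceq A\preceq I,
\]
starting from a point with $\|x_0-x^*\|\le 1$. With $G=I-A$, its iterates satisfy
\begin{equation}\label{eq:model}
x_{t+1}=x^*+G(x_t-x^*)+\varepsilon_{t+1}.
\end{equation}
We assume that, given the past, $\varepsilon_{t+1}$ has a mean of norm at most $\nu$ and a covariance bounded by $(\sigma^2/d)I$. An extrapolation method reads $x_0,\dots,x_k$ and returns an estimate of $x^*$. It does not know $A$ and does not interfere with the run.

Without noise, extrapolation \citep{And65,CJ76,Sidi17} has two classical guarantees: it finds $x^*$ after $d+1$ steps, and it converges at the Chebyshev rate in any dimension. \citet{SAB17} studied regularized nonlinear acceleration (RNA, \citealp{SAB16}) under~\eqref{eq:model}. They recovered the Chebyshev rate in the limit where their stochastic condition number, here $\tau=\nu+\sigma$, vanishes. Further perturbation bounds are due to \citet{SOAB18} and \citet{BSA18}. For a constrained variant, \citet{BTA20} obtained nonasymptotic bounds from polynomials with small coefficients. These are guarantees for particular algorithms. They do not say what remains of finite termination under noise, or whether another method could do better. Limits on extrapolation are known for exact gradient descent on smooth convex functions \citep{LG24,TP26}, but we know of no matching bounds for~\eqref{eq:model}.

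Our main result gives such bounds. Let $K(\delta)$ be the smallest number of steps from which some method guarantees an expected error of at most $\delta$. Write
\begin{equation}\label{eq:params}
\ell=\log\frac1\delta,\qquad b=\frac{\nu}{\kappa\delta},\qquad v=\frac{\sigma^2}{\kappa\delta^2},\qquad h_m=\min\Big\{m,\frac{\ell^2}{m}\Big\}.
\end{equation}
For $\kappa\le1/64$, $\delta\le1/8$ and $b\le1/100$, we prove that $K(\delta)$ is within absolute constant factors of
\begin{equation}\label{eq:Phi}
\Phi=\underbrace{\min\Big\{d,\frac{\ell}{\sqrt\kappa}\Big\}}_{\textbf{Noiseless}}
+\underbrace{\frac v\kappa}_{\textbf{Averaging}}
+\underbrace{\frac1\kappa\max_{1\le m\le d}h_m\Big(b^{\frac1m}+v^{\frac1{2m+1}}\Big)}_{\textbf{Extrapolation}} .
\end{equation}
Some condition on $b$ is needed, since $K(\delta)=\infty$ when $b>1$. The first two terms of $\Phi$ are familiar, and the third is the price of inferring a limit from a short noisy run. In fixed dimension it allows a speedup that is polynomial in the inverse noise level. This advantage disappears once $d$ is logarithmic in the inverse noise level (Corollary~\ref{cor:regimes}).

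Formula~\eqref{eq:Phi} also shows that bias and variance cannot be merged into the single number $\tau$. RNA applied to consecutive iterates does merge them, and we prove that this is a defect of the algorithm rather than of its analysis. For example, fix $d$ and a small enough $\delta$, and let $\nu=0$ and $\sigma=\kappa\delta$. Then RNA needs $\Omega(1/\kappa)$ steps even when its regularization is chosen in hindsight, whereas $K(\delta)=\Theta(\kappa^{-2d/(2d+1)})$. Applying RNA to moving averages of the iterates removes the gap, and does not require $\kappa$.

Several of our tools come from earlier work. The sum of the absolute weights is the classical measure of stability in extrapolation, and spacing out the iterates is a known way to reduce it \citep{Sidi17}. The logarithmic gain in high dimension reflects a trade-off between degree and coefficient size studied by \citet{BE97} and \citet{STT12}. Our hard instances adapt the tridiagonal quadratics of \citet{Nes04}. Exponents that grow with the number of modes also appear in super-resolution \citep{BGY21,KDB22}. There, one recovers a fixed number of modes of a scalar signal under measurement noise. Here the signal is a vector, the noise drives the dynamics, and the constants in our bounds on $K(\delta)$ are uniform in the number of modes.

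Section~2 fixes the model and the algorithm. Section~3 proves the upper bound and Section~4 the lower bound. Section~5 turns to fixed dimension, with the example for RNA and an exact asymptotic constant. All results concern one uninterrupted run, so restarted schemes are not covered.

\section{Extrapolation with Noisy Updates}

An \emph{instance} consists of a symmetric matrix $\kappa I\preceq A\preceq I$, two points with $\|x_0-x^*\|\le1$, and a noise process such that
\[
\big\|\E[\varepsilon_{t+1}\mid x_0,\dots,x_t]\big\|\le\nu,\qquad
\operatorname{Cov}(\varepsilon_{t+1}\mid x_0,\dots,x_t)\preceq\frac{\sigma^2}{d}I .
\]
This is the model of \citet[Section~4]{SAB17}, with both bounds taken conditionally on the past and the initial distance scaled to at most one. We define
\[
\Risk_k=\inf_{\hat x}\ \sup_{\text{instances}}\ \E\|\hat x(x_0,\dots,x_k)-x^*\|,\qquad
K(\delta)=\min\{k:\Risk_k\le\delta\}.
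\]
The infimum runs over all measurable, possibly randomized, methods. They may depend on $d,\kappa,\nu,\sigma$, and their output need not be a combination of the iterates.

Throughout the paper $\kappa\le1/64$ and $\delta\le1/8$, so that $\ell\ge2$. Constants are absolute unless stated otherwise. We write $\|p\|_1$ for the sum of the absolute values of the coefficients of a polynomial $p$, $T_j$ for the Chebyshev polynomial of degree $j$, and
\[
S_j(z)=\frac{1+z+\dots+z^{j-1}}{j}.
\]
The matrix $\Lap$ is the Laplacian of a path, defined by $x^T\Lap x=\sum_j(x_{j+1}-x_j)^2$ for a vector with coordinates $x_j$. It satisfies $0\preceq\Lap\preceq4I$.

Our upper bounds use Algorithm~\ref{algo}. For $w=1$, it is the algorithm of \citet{SAB16,SAB17}.

\begin{algorithm}[H]
\caption{Windowed Regularized Nonlinear Acceleration}\label{algo}
\begin{algorithmic}[1]
\REQUIRE Integers $1\le w\le n$, iterates $x_0,\dots,x_{n+w-1}$, and a parameter $\lambda\ge0$.
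\STATE Form the averages $y_t=\frac1w(x_t+\dots+x_{t+w-1})$ for $t=0,\dots,n$.
\STATE Set $R=[y_1-y_0,\dots,y_n-y_{n-1}]$.
\STATE Find $\hat c$ minimizing $J(c)=\|Rc\|^2+\lambda\|c\|^2$ subject to $\ones^Tc=1$.
\ENSURE $\hat x=\sum_{t=0}^{n-1}\hat c_ty_t$.
\end{algorithmic}
\end{algorithm}

\section{Convergence of Windowed Nonlinear Acceleration}

We first compare the output with an arbitrary polynomial. The bound has the same form as that of \citet[Proposition~2.2]{BTA20}, and the window divides the contribution of $\sigma$ by $\sqrt w$.

\begin{proposition}[Stability]\label{prop:stab}
Let $\omega=\nu+\sigma/\sqrt w$ and $\lambda=n\omega^2$. For every polynomial $p$ of degree at most $n/2$ with $p(1)=1$, Algorithm~\ref{algo} satisfies
\[
\E\|A(\hat x-x^*)\|\le\sqrt2\,\|Ap(G)(x_0-x^*)\|+6\,\omega\|p\|_1 .
\]
\end{proposition}

\begin{proof}
Averaging~\eqref{eq:model} gives $y_{t+1}-y_t=-A(y_t-x^*)+\bar\varepsilon_{t+1}$, where $\bar\varepsilon_t=\frac1w(\varepsilon_t+\dots+\varepsilon_{t+w-1})$. Split $\varepsilon_t=\mu_t+\xi_t$ into its conditional mean and a martingale difference. Then $\E\|\bar\varepsilon_t\|^2\le\omega^2$, so $\mathcal E=[\bar\varepsilon_1,\dots,\bar\varepsilon_n]$ satisfies $\E\|\mathcal E\|_F^2\le\lambda$. We have
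\[
\|A(\hat x-x^*)\|=\|\mathcal E\hat c-R\hat c\|\le\big(1+\|\mathcal E\|_F^2/\lambda\big)^{1/2}J(\hat c)^{1/2}.
\]
By Cauchy--Schwarz and the optimality of $\hat c$, every deterministic $c$ with $\ones^Tc=1$ satisfies
\begin{equation}\label{eq:cs}
\E\|A(\hat x-x^*)\|\le\big(2\,\E J(c)\big)^{1/2}.
\end{equation}
This also holds when $\omega=0$, since $\mathcal E=0$ in that case.

By linearity, $R=R^0+R^\mu+R^\xi$, where the three terms are generated by $x_0-x^*$, by $(\mu_t)$ and by $(\xi_t)$. Column $t$ of $R$ equals $(x_{t+w}-x_t)/w$. Along an eigenvector of $G$ with eigenvalue $g$, the squared coefficients of the $\xi_u$ in $x_{t+w}-x_t$ sum to at most
\[
w+\frac{(1-g^w)^2}{1-g^2}\le2w .
\]
Hence $\E\|R^\xi\|_F^2\le2n\sigma^2/w$. Along the same eigenvector, the increments generated by $(\mu_t)$ are the output of the causal filter $(1-z)/(1-gz)$, whose modulus on the unit circle is at most $2$. By Parseval's identity, the squared norms of the first $n+w-1$ increments sum to at most $8n\nu^2$. Averaging over windows does not increase this sum, so $\|R^\mu\|_F^2\le8n\nu^2$. Therefore $\E\|R^\mu+R^\xi\|_F^2\le8\lambda$, and
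\[
(\E J(c))^{1/2}\le\|R^0c\|+3\sqrt\lambda\,\|c\| .
\]
Take for $c$ the coefficients of $pS_{\lceil n/2\rceil}$, which has degree at most $n-1$. Then $\|c\|\le\sqrt{2/n}\,\|p\|_1$ and
\[
\|R^0c\|=\|S_w(G)S_{\lceil n/2\rceil}(G)Ap(G)(x_0-x^*)\|\le\|Ap(G)(x_0-x^*)\|.
\]
Substituting in~\eqref{eq:cs} gives the result.
\end{proof}

We now need a polynomial that is small at $d$ given points and has small coefficients. Vanishing at all $d$ points is wasteful when $d\gg\ell$, while being small on a whole interval makes no use of the dimension. Construction~(II) below combines the two approaches and keeps the exponent equal to $1/d$.

\begin{proposition}[Acceleration]\label{prop:acc}
Let $B\ge3$ and $a_1,\dots,a_d\in[\kappa,1]$. There is a polynomial $p$ such that
\begin{equation}\label{eq:goal}
p(1)=1,\qquad\|p\|_1\le B,\qquad a_i|p(1-a_i)|\le\frac{\kappa\delta}{2}\quad(1\le i\le d),
\end{equation}
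and whose degree is $O(D)$, where
\[
D=\min\Big\{d,\frac\ell{\sqrt\kappa}\Big\}+\frac1\kappa\max_{1\le m\le d}h_mB^{-1/m}.
\]
\end{proposition}

\begin{proof}
We begin with a change of variable. Given $\gamma\in(0,1/2]$, put $s=\lceil2\gamma/\kappa\rceil$ and $\alpha_i=1-(1-a_i)^s$. Then $1\ge\alpha_i\ge1-e^{-2\gamma}\ge\gamma$. Suppose that $P(\alpha)=\sum_jP_j\alpha^j$ satisfies
\begin{equation}\label{eq:P}
P(0)=1,\qquad\alpha_i|P(\alpha_i)|\le\gamma\delta/2\quad(1\le i\le d).
\end{equation}
Set $p(z)=S_s(z)P(1-z^s)$. Since $a_iS_s(1-a_i)=\alpha_i/s$, the first and third conditions in~\eqref{eq:goal} hold. Moreover,
\begin{equation}\label{eq:change}
\|p\|_1\le\sum_j2^j|P_j|,\qquad\deg p\le s(1+\deg P).
\end{equation}
We give three constructions. Below, $q_g$ is the polynomial of Proposition~\ref{prop:fejer}.

\smallskip\emph{(I) Degree $O\big(\ell/\sqrt\kappa+\ell^2/(\kappa(\ell+\log B))\big)$ is always enough.}
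If $\log B\le12\ell$, take $p=z^sS_s$ with $s=\lceil\ell/\kappa\rceil$. Then $\|p\|_1=1$ and $a_i|p(1-a_i)|\le e^{-\kappa s}/s\le\kappa\delta/2$. Otherwise take $\gamma=\max\{\kappa,(8\ell/\log B)^2\}\le1/2$ and $P=q_\gamma$. Its degree $N$ is at most $3\ell/\sqrt\gamma\le\frac38\log B$. By~\eqref{eq:change}, $\|p\|_1\le12^N\le B$ and $\deg p\le12\ell\sqrt\gamma/\kappa$.

\smallskip\emph{(II) If $B\ge C_0^d$, where $C_0=8\cdot18^3$, degree $O(d+h_dB^{-1/d}/\kappa)$ is enough.}
Let
\[
g=\frac{h_d}{d}=\min\Big\{1,\frac{\ell^2}{d^2}\Big\},\qquad\theta=\frac{C_0}{2}B^{-1/d}\le\frac12,\qquad\gamma=g\theta,\qquad u_i=\frac{\alpha_i}{\theta}\ge g .
\]
Let $\tilde q$ interpolate $q_g$ at $0$ and at those $u_i$ that are smaller than $1$. If there is no such $u_i$, then $\tilde q=1$. If there is one, then $g<1$, so $\deg q_g\le3d$ and Proposition~\ref{prop:interp} gives $\|\tilde q\|_1\le18^{3d}$. The polynomial
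\[
Q(u)=\tilde q(u)\prod_{i:\,u_i\ge1}(1-u/u_i)
\]
has degree at most $d$ and satisfies $\|Q\|_1\le(2\cdot18^3)^d$. It vanishes at each $u_i\ge1$, and $|Q(u_i)|\le|q_g(u_i)|$ at the other points. Thus $P(\alpha)=Q(\alpha/\theta)$ satisfies~\eqref{eq:P}. By~\eqref{eq:change},
\[
\|p\|_1\le(4\cdot18^3/\theta)^d=B,\qquad\deg p\le2d(1+2g\theta/\kappa).
\]

\smallskip\emph{(III) Degree $8d/\kappa$ is always enough.}
Let $s=\lceil3/\kappa\rceil$, so that the points $(1-a_i)^s$ lie in $[0,1/20]$. Let $\tilde q$ interpolate $u^{2d}$ at these points. Proposition~\ref{prop:interp} gives $\|\tilde q\|_1\le(9/20)^d\le1/2$. Hence
\[
p(z)=\frac{z^{2ds}-\tilde q(z^s)}{1-\tilde q(1)}
\]
vanishes at every $1-a_i$ and has $\|p\|_1\le3$.

\smallskip
It remains to choose among these constructions. Suppose first that $B\ge C_0^d$. If $d\le\ell/\sqrt\kappa$, use~(II). Otherwise $\log B\ge\ell/\sqrt\kappa$, and (I) has degree $O(\ell/\sqrt\kappa)=O(D)$.

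Suppose next that $B<C_0^d$. If $d\le\ell$, then $D\ge d/(C_0\kappa)$ and we use~(III). If $d>\ell$, let $m=\min\{d,\lceil\ell+\log B\rceil\}$. Then $m\ge\ell$ and $B^{-1/m}\ge1/C_0$, so
\[
D\ge\min\Big\{d,\frac\ell{\sqrt\kappa}\Big\}+\frac{\ell^2}{C_0\kappa m}.
\]
Up to constants, the last term dominates $\ell^2/(\kappa(\ell+\log B))$, and it dominates $\ell/\sqrt\kappa$ when $d<\ell/\sqrt\kappa$. So (I) has degree $O(D)$.
\end{proof}

Combining the two propositions gives the upper bound. The value of $\lambda$ depends on neither $\kappa$ nor $\delta$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, if $b\le1/100$ and $n\ge C\Phi$, then Algorithm~\ref{algo} with $w=n$ and $\lambda=(\nu\sqrt n+\sigma)^2$ uses $2n-1$ steps and satisfies $\E\|\hat x-x^*\|\le\delta$ on every instance.
\end{theorem}

\begin{proof}
Let $B=\kappa\delta/(24\omega)$, or let $B$ be arbitrarily large if $\omega=0$. In the first case,
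\[
B^{-1}=24\big(b+\sqrt{v/(\kappa n)}\big).
\]
Since $\kappa n\ge Cv$, we have $B\ge3$ for $C$ large enough. For each $m\le d$ we also have $\kappa n\ge h_mv^{1/(2m+1)}$ and $h_m\ge1/m$. Therefore
\[
B^{-1/m}\le24\Big(b^{\frac1m}+m^{\frac1{2m}}v^{\frac1{2m+1}}\Big)\le48\Big(b^{\frac1m}+v^{\frac1{2m+1}}\Big).
\]
In both cases $D\le48\Phi$. Apply Proposition~\ref{prop:acc} to the eigenvalues of $A$. For $C$ large enough, the resulting polynomial has degree at most $n/2$. Proposition~\ref{prop:stab} and $\|A^{-1}\|\le1/\kappa$ then give $\E\|\hat x-x^*\|\le\delta/\sqrt2+\delta/4\le\delta$.
\end{proof}

\section{Lower Bounds for Arbitrary Extrapolation Methods}

We build two problems on a path with $m$ vertices that differ only at the last vertex. The trajectory starts at the origin and is driven from the first vertex, so the difference takes a long time to show. Random noise, however, reaches the last vertex immediately and carries information about it. The change must therefore be very small and still move the solution by more than $2\delta$. A free boundary at the end of the path makes this possible.

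\begin{proposition}[Two nearby problems]\label{prop:pair}
Let $1\le m\le\ell/(8\sqrt\kappa)$. There are $\beta>0$ and symmetric $m\times m$ matrices $A$ and $A'=A+\Delta e_me_m^T$, with spectra in $[\kappa,1]$, such that $x^*=\beta A^{-1}e_1$ and $x'=\beta A'^{-1}e_1$ satisfy
\[
\|x^*\|\le1,\qquad\|x'\|\le1,\qquad\|x^*-x'\|=3\delta,\qquad0<\Delta\le\frac{15\kappa}{h_m}.
\]
Moreover, the last coordinate of the noiseless trajectory
\begin{equation}\label{eq:z}
z_0=0,\qquad z_{t+1}=(I-A)z_t+\beta e_1
\end{equation}
vanishes for $t<m$, and satisfies
\begin{equation}\label{eq:front}
0\le\Delta z_{t,m}\le\kappa\delta\Big(\frac{80\kappa t}{h_m}\Big)^m\quad\text{for all }t.
\end{equation}
\end{proposition}

\begin{proof}
Let $A=\kappa I+\Lambda\Lap$ with $\Lambda=9\kappa m/h_m$. Our assumptions give $\kappa\le\kappa m/h_m\le1/64$. Let $u=A^{-1}e_1$. Rows $2,\dots,m$ of $Au=e_1$ show that $u_j$ is proportional to $\cosh((m-j+\frac12)\phi)$, where $\phi>0$ solves $2\cosh\phi-2=\kappa/\Lambda$. Summing all rows gives $\sum_ju_j=1/\kappa$. So $u$ is positive and decreasing. As $\phi\le\sqrt{\kappa/\Lambda}$,
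\[
\rho:=\frac{u_1}{u_m}\le e^{(m-1)\phi}\le e^{\min\{m,\ell\}/3},\qquad\frac1{u_m}\le\kappa m\rho,\qquad\beta:=\frac1{\|u\|}\le\kappa\sqrt m .
\]
In particular $3\delta\rho\le3\delta^{2/3}\le3/4$. We set
\[
\Delta=\frac{3\delta}{u_m(1-3\delta\rho)}\le12\,\delta\kappa m\rho\le12\,\kappa m\,e^{-2\ell/3}\le\frac{15\kappa m}{\ell^2}\le\frac{15\kappa}{h_m}.
\]
Then $\|A'\|\le\kappa+4\Lambda+\Delta\le52\kappa m/h_m\le1$.

The symmetry of the path gives $\|A^{-1}e_m\|=\|u\|$ and $e_m^TA^{-1}e_m=u_1$. By the Sherman--Morrison formula,
\[
x^*-x'=\frac{\Delta u_m}{1+\Delta u_1}\,\beta A^{-1}e_m=3\delta\,\beta A^{-1}e_m,
\]
which has norm $3\delta$. The matrices $I-A$ and $I-A'$ have nonnegative entries, hence so do $A^{-1}$ and $A'^{-1}$. Thus $0\le x'\le x^*$ entrywise, and $\|x'\|\le\|x^*\|=1$.

Finally, $I-A$ is bounded entrywise by $I-\Lambda\Lap$. This is the transition matrix of a walk that moves to the right with probability at most $\Lambda$ at each step. Going from $1$ to $m$ takes at least $m-1$ such moves, so $((I-A)^i)_{m1}\le\binom{i}{m-1}\Lambda^{m-1}$. Summing over $i<t$ gives $z_{t,m}\le\beta\Lambda^{m-1}\binom tm$, which is zero for $t<m$. Using $\binom tm\le(et/m)^m$ and $\kappa/\Lambda\le1/9$, we get
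\[
\Delta z_{t,m}\le\frac43\,\kappa\delta\,m^{3/2}e^{m/3}\Big(\frac{9e\kappa t}{h_m}\Big)^m .
\]
This implies~\eqref{eq:front}, because $m\le3^{m/3}$ and $12\sqrt3\,e^{4/3}<80$.
\end{proof}

\begin{theorem}\label{thm:lower}
If $b>1$, then $K(\delta)=\infty$. If $b\le1$, then $K(\delta)\ge c\,\Phi$ for an absolute constant $c>0$. Consequently, $K(\delta)=\Theta(\Phi)$ whenever $b\le1/100$.
\end{theorem}

\begin{proof}
All instances below start at $x_0=0$. On unused coordinates we take $A=\kappa I$ and $x^*=0$.

\smallskip\emph{Deterministic perturbations.}
If two instances produce the same trajectory, then $\Risk_k$ is at least half the distance between their solutions. Take $A=\kappa I$, $x^*=\pm\min\{1,\nu/\kappa\}e_1$ and $\varepsilon_t=-\kappa x^*$. Both trajectories stay at the origin, which proves the claim for $b>1$.

From now on $b\le1$. Let $\bar m=\min\{d,\lfloor\ell/(8\sqrt\kappa)\rfloor\}$ and $m\le\bar m$. The sequence~\eqref{eq:z} is also the trajectory of $(A',x')$ under the perturbation $\varepsilon_{t+1}=\Delta z_{t,m}e_m$. During the first $k$ steps, this perturbation vanishes if $k\le m$, and it has norm at most $\nu$ if $(80\kappa k/h_m)^m\le b$. In both cases $\Risk_k\ge3\delta/2$. Hence
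\begin{equation}\label{eq:lb1}
K(\delta)\ge\bar m\ge\frac1{16}\min\Big\{d,\frac\ell{\sqrt\kappa}\Big\},\qquad K(\delta)\ge\frac{h_mb^{1/m}}{80\kappa}.
\end{equation}

\smallskip\emph{Gaussian perturbations.}
Let $\sigma>0$, and let the $\varepsilon_t$ be independent with law $\mathcal N(0,\sigma^2I/d)$. We use Assouad's argument \citep[Section~2.7]{Tsy09}. Consider $N$ disjoint blocks of coordinates. Each block carries one of two problems, whose solutions are at distance $3\delta/\sqrt N$. Suppose that the Kullback--Leibler divergence between the two laws of a block is at most $1/50$. By Pinsker's inequality, switching one block changes the law of the whole trajectory by at most $1/10$ in total variation. By the triangle inequality, the expected error on this block, averaged over its two choices, is at least $\frac9{10}\cdot\frac{3\delta}{2\sqrt N}$. The total error is at least $N^{-1/2}$ times the sum of the block errors. Averaging over the $2^N$ instances therefore gives $\Risk_k\ge1.35\,\delta$.

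First take $N=d$, $A=\kappa I$ and $x^*\in\{\pm3\delta/(2\sqrt d)\}^d$. The divergence of a block is $9\kappa k/(2v)$, so
\begin{equation}\label{eq:lb2}
K(\delta)\ge\frac{v}{225\kappa}.
\end{equation}

Next take $m\le\bar m$ and $N=\lfloor d/m\rfloor$. In each block, use the pair of Proposition~\ref{prop:pair} with both solutions divided by $\sqrt N$. Multiplying a block by $\sqrt N$ gives back the original pair, with noise variance $s^2=N\sigma^2/d\ge\sigma^2/(2m)$ per coordinate. The two Gaussian transitions have means that differ by $\Delta x_{t,m}e_m$. Under $A$, the coordinate $x_{t,m}$ has mean $z_{t,m}$ and variance at most $ts^2$. By the chain rule and~\eqref{eq:front}, the divergence is at most
\[
\frac{\Delta^2}{2s^2}\sum_{t<k}\big(z_{t,m}^2+ts^2\big)
\le\frac{mh_m}{80v}\Big(\frac{80\kappa k}{h_m}\Big)^{2m+1}+\frac14\Big(\frac{15\kappa k}{h_m}\Big)^2 .
\]
Since $mh_m\le m^2\le2^{2m+1}$, this is below $1/50$ when $160\kappa k\le h_m\min\{1,v\}^{1/(2m+1)}$. Hence
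\begin{equation}\label{eq:lb3}
K(\delta)\ge\frac{h_m\min\{1,v\}^{1/(2m+1)}}{160\kappa}.
\end{equation}

\smallskip\emph{Conclusion.}
If $\bar m<m\le d$, then $m>\ell/(8\sqrt\kappa)$, and so $h_m/\kappa\le8\ell/\sqrt\kappa\le64\min\{d,\ell/\sqrt\kappa\}$. The first bound in~\eqref{eq:lb1} thus extends the second one, and~\eqref{eq:lb3}, to all $m\le d$, with other absolute constants. Finally, when $v>1$, Bernoulli's inequality gives $h_mv^{1/(2m+1)}\le h_m+v$. Together with~\eqref{eq:lb2}, this bounds every term of $\Phi$ by $O(K(\delta))$.
\end{proof}

The expression for $\Phi$ simplifies at both ends of the range of dimensions.

\begin{corollary}\label{cor:regimes}
If $b\le1/100$, then, with constants depending only on $d$,
\begin{equation}\label{eq:lowdim}
K(\delta)=\Theta_d\Big(1+\frac{b^{1/d}+v^{1/(2d+1)}+v}{\kappa}\Big).
\end{equation}
Let $\eta=\nu/\kappa+\sigma/\sqrt\kappa$. If $0<\eta\le\delta/100$ and $d\ge\log(1/\eta)$, then, with absolute constants,
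\begin{equation}\label{eq:highdim}
K(\delta)=\Theta\Big(\frac\ell{\sqrt\kappa}+\frac{\ell^2}{\kappa\log(1/\eta)}\Big).
\end{equation}
\end{corollary}

\begin{proof}
The first claim follows from $1/d\le h_m\le d$. For the second, put $L=\log(1/\eta)>\ell$, so that $b+\sqrt v=e^{-(L-\ell)}$. Each term of the maximum in~\eqref{eq:Phi} is at most
\[
2h_me^{-(L-\ell)/(2m)}\le2\min\Big\{\ell,\frac{\ell^2}{L-\ell}\Big\}=O(\ell^2/L),
\]
and the term $m=\lfloor L\rfloor$ has this order. The term $m=1$ dominates $v$. If $d<\ell/\sqrt\kappa$, then $\ell^2/(\kappa L)\ge\ell/\sqrt\kappa$, so the first term of $\Phi$ can always be replaced by $\ell/\sqrt\kappa$.
\end{proof}

Under the assumptions of~\eqref{eq:highdim}, problems of size about $\log(1/\eta)$ are already as hard as problems of any larger size. In that range, the accelerated complexity $O(\ell/\sqrt\kappa)$ requires $\eta\le\exp(-\Omega(\ell/\sqrt\kappa))$. For fixed $d$ and $\delta$, it is attained as $\kappa\to0$ if and only if $\nu=O(\kappa^{d/2+1})$ and $\sigma=O(\kappa^{d/2+3/4})$.

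\section{Analysis in Fixed Dimension}

In this section, constants may depend on $d$.

\subsection{Extrapolating consecutive iterates}

Consider the original algorithm, that is, $w=1$ and $n=k$. Suppose that $0<\tau=\nu+\sigma\le\kappa\delta/100$. Propositions~\ref{prop:stab} and~\ref{prop:acc}, with $B=\kappa\delta/(24\tau)$, show that it reaches accuracy $\delta$ in
\begin{equation}\label{eq:raw}
O_d\Big(1+\frac1\kappa\Big(\frac\tau{\kappa\delta}\Big)^{1/d}\Big)
\end{equation}
steps. This is~\eqref{eq:lowdim} with all of the noise counted as bias. The next example shows that no choice of $\lambda$ improves the dependence on $\sigma$.

\begin{theorem}\label{thm:raw}
There is $c_d>0$ with the following property. Let $\delta\le c_d$ and $0<\sigma\le\delta\sqrt\kappa$. There is an instance with independent $\mathcal N(0,\sigma^2I/d)$ noise such that, for every
\[
1\le k\le\frac{c_d}{\kappa}\min\Big\{1,\frac\sigma{\kappa\delta}\Big\}^{1/d},
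\]
the output $\hat x^\lambda$ of Algorithm~\ref{algo} with $w=1$ and $n=k$ satisfies $\inf_{\lambda>0}\|\hat x^\lambda-x^*\|\ge3\delta$ with probability at least $1/2$.
\end{theorem}

\begin{proof}
Let $A=\kappa(I+\Lap)$, $x_0=0$ and $x^*=\beta A^{-1}e_1$, where $\beta$ is chosen so that $e_d^Tx^*=4\delta$. Define $z_t$ by~\eqref{eq:z}. Proposition~\ref{prop:tri} gives $\beta=O(\kappa\delta)$ and $|z_{t,d}|=O(\delta(\kappa k)^d)$ for $t\le k$. In particular, $\|x^*\|\le\beta/\kappa\le1$ if $c_d$ is small.

We show that the noise prevents the weights from being large. Let the columns of $U$ be an orthonormal basis of $\ones^\perp\subset\reals^k$, and write $\hat c=\ones/k+U\zeta$. As $R\ones=x_k$, the vector $\zeta$ minimizes $\|x_k/k+RU\zeta\|^2+\lambda\|\zeta\|^2$. For $k\ge2$, let $s_{\min}$ be the smallest of the $\min\{d,k-1\}$ singular values of $RU$. Then
\begin{equation}\label{eq:zeta}
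\|\zeta\|\le\frac{\|x_k\|}{k\,s_{\min}}\quad\text{for all }\lambda>0 .
\end{equation}
For $k=1$, we simply have $\hat c=1$.

The random part of column $t$ of $R$ is $\varepsilon_{t+1}-A\sum_{u\le t}G^{t-u}\varepsilon_u$. The linear map from the noise to $R$ thus differs from the identity by at most $k\|A\|\le5\kappa k\le1/2$ in operator norm. So the entries of $R$ are jointly Gaussian, with covariance at least $\sigma^2I/(4d)$. It follows that $RU$ has the law of $M+\frac{\sigma}{2\sqrt d}\Gamma$, where $\Gamma$ is a standard Gaussian matrix independent of $M$. Since $|k-1-d|+1\ge k/(d+1)$, Proposition~\ref{prop:smin} gives $s_{\min}=\Omega(\sigma\sqrt k)$ with probability at least $3/4$.

We also have $\E\|x_t-z_t\|^2\le t\sigma^2$. By Markov's inequality, with probability at least $3/4$,
\[
\|x_k-z_k\|^2+\frac1k\sum_{t<k}\|x_t-z_t\|^2\le8k\sigma^2 .
\]
Assume that both events hold. As $\|z_k\|\le k\beta$, we have $\|x_k\|/k\le\beta+3\sigma$, and~\eqref{eq:zeta} gives $\sqrt k\,\|\hat c\|=O(1+\kappa\delta/\sigma)$. By Cauchy--Schwarz, for all $\lambda>0$,
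\[
|e_d^T\hat x^\lambda|=O\Big(\Big(1+\frac{\kappa\delta}\sigma\Big)\big(\delta(\kappa k)^d+\sigma\sqrt k\big)\Big)=O\big(\delta(c_d^d+\sqrt{c_d})\big).
\]
The last step uses $(\sigma+\kappa\delta)\sqrt k\le2\delta\sqrt{\kappa k}$. The implied constants do not depend on $c_d$, so the right-hand side is at most $\delta$ when $c_d$ is small enough. Since $e_d^Tx^*=4\delta$, the result follows.
\end{proof}

For $\nu=0$ and $\sigma=\kappa\delta$, we have $v=\kappa$. Theorem~\ref{thm:raw} and~\eqref{eq:lowdim} then give the gap between $\kappa^{-1}$ and $\kappa^{-2d/(2d+1)}$ announced in the introduction.

\subsection{Exact asymptotics for bounded perturbations}

When $\sigma=0$, the model only requires $\|\varepsilon_t\|\le\nu$. In this case we can identify the leading constant for runs that are short compared with $1/\kappa$.

\begin{theorem}\label{thm:sharp}
Fix $d$, let $\sigma=0$ and $\nu>0$, and put
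\[
r=2^{2d-1}\,d!\,\frac{\nu}{\kappa^{d+1}k^d}.
\]
If $k\to\infty$, $\kappa k\to0$ and $r\to0$, then $\Risk_k/r\to1$.
\end{theorem}

\begin{proof}
Write $T_d(2s-1)=\sum_j\gamma_js^j$, so that $\gamma_d=2^{2d-1}$. We will use several times that $\nu\le\nu(\kappa k)^{1-d}=o(\kappa r)$.

\smallskip\emph{Lower bound.}
Fix $\theta\in(0,1)$. Let $A=(1+\theta)\kappa I+\theta\kappa\Lap$ and $\beta=\kappa$, and define $x^*$, $z_t$ and $\pi_j=\theta^{j-1}\kappa^j$ as in Proposition~\ref{prop:tri}. Let $\nu'=(1-\theta)\nu$. Let $H$ be the symmetric matrix that vanishes outside its last row and column, with
\[
H_{dj}=\frac{\nu'\gamma_j\,j!}{\pi_jk^j}\qquad(1\le j\le d).
\]
Then $H_{dd}=(1-\theta)\theta^{1-d}\kappa r=o(\kappa)$, and the other entries are $o(\kappa r)$. Consider
\[
A_\pm=A\pm H,\qquad x_\pm=A_\pm^{-1}(\beta e_1\mp\nu'\gamma_0e_d).
\]
By Proposition~\ref{prop:tri}, the sequence $(z_t)$ is the trajectory of $(A_\pm,x_\pm)$ under the perturbation
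\[
\varepsilon_{t+1}=\pm(Hz_t+\nu'\gamma_0e_d)=\pm\nu'\,T_d(2t/k-1)\,e_d+o(\nu),
\]
uniformly in $t<k$. Furthermore,
\[
x_\pm-x^*=\mp A_\pm^{-1}(Hx^*+\nu'\gamma_0e_d)=\mp H_{dd}\,x^*_d\,A^{-1}e_d+o(r).
\]
Since $A\succeq(1+\theta)\kappa I$, $\|x^*\|\le1/(1+\theta)$ and $r\to0$, both problems are eventually valid instances. Using $x_d^*=\pi_d/\det A$ and $\|A\|\le(1+5\theta)\kappa$, we get
\[
\Risk_k\ge\tfrac12\|x_+-x_-\|\ge\frac{1-\theta}{(1+5\theta)^{d+1}}\,r-o(r).
\]
Letting $\theta\to0$ gives $\liminf\Risk_k/r\ge1$.

\smallskip\emph{Upper bound.}
Given a trajectory, call $(A,x^*)$ \emph{consistent} if $\kappa I\preceq A\preceq I$ and $\|x_{t+1}-x_t+A(x_t-x^*)\|\le\nu$ for all $t<k$. Let $X$ be the set of solutions of consistent pairs. We show that $X$ lies in a ball of radius $(1+o(1))r$, uniformly over trajectories. The center of the smallest ball containing $X$ is then the desired estimate.

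Any two consistent pairs $(A,x^*)$ and $(A',x')$ satisfy
\begin{equation}\label{eq:cons}
\|A'(x_t-x')-A(x_t-x^*)\|\le2\nu\qquad(t<k).
\end{equation}
Let $p(z)=\sum_{t<k}c_tz^t$ satisfy $p(1)=1$ and $p(G)=0$. Then
\[
y:=\sum_tc_t(x_t-x^*)=\sum_tc_t\sum_{u\le t}G^{t-u}\varepsilon_u
\]
has norm at most $k\nu\|p\|_1$. In an eigenbasis of $A$, each coordinate of $Ay$ is at most $\nu\|p\|_1$ in absolute value. Combining~\eqref{eq:cons} with the weights $c_t$ gives $\|A'(y+x^*-x')-Ay\|\le2\nu\|p\|_1$. Therefore
\begin{equation}\label{eq:diam}
\|x'-x^*\|\le\frac\nu\kappa\,\|p\|_1\Big(2+\kappa k+\min\{k\|A\|,\sqrt d\}\Big).
\end{equation}

\smallskip\emph{Step 1: large eigenvalues.}
Let $a_1,\dots,a_d$ be the eigenvalues of $A$, and let $s=\lfloor(k-1)/d\rfloor$. The polynomial
\[
p(z)=\prod_{i=1}^d\frac{z^s-(1-a_i)^s}{1-(1-a_i)^s}
\]
has $\|p\|_1=O(\prod_i\max\{1,1/(ka_i)\})$. By~\eqref{eq:diam}, there is thus a constant $M$, depending only on $d$, such that eventually $X$ lies within distance $r$ of $x^*$ whenever $\|A\|>M\kappa$. We may now assume that every consistent matrix has norm at most $M\kappa$.

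\smallskip\emph{Step 2: the diameter of $X$.}
Let $s_0<\dots<s_d$ be the extremal points of $T_d(2s-1)$ in $[0,1]$, and let $t_i=\lfloor(k-1)s_i\rfloor$. We look for $p(z)=\sum_ic_iz^{t_i}$ such that $p(1-a)$ equals $1$ at $a=0$ and vanishes at $a_1,\dots,a_d$, with multiplicities. Taking divided differences at $0,a_1,\dots,a_j$ and using $k\|A\|\to0$, these conditions become
\[
\sum_{i=0}^dc_i\big(s_i^j+o(1)\big)=\frac{j!}{\prod_{l\le j}(ka_l)}\qquad(0\le j\le d).
\]
The limiting Vandermonde matrix is invertible, and the right-hand sides with $j<d$ are negligible compared with the last one. Hence $c=(c^0+o(1))\,d!/\prod_l(ka_l)$, where $c^0$ holds the weights of the divided difference at $s_0,\dots,s_d$. These weights alternate in sign, so $\|c^0\|_1=|\sum_ic_i^0T_d(2s_i-1)|=2^{2d-1}$. By~\eqref{eq:diam}, the diameter of $X$ is at most $(2+o(1))r$. This finishes the proof when $d=1$.

\smallskip\emph{Step 3: $X$ is close to a line.}
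Let $d\ge2$. Translate so that $x_0=0$, and fix a consistent pair $(A,x^*)$. By Householder reduction, there is an orthonormal basis in which $Ax^*=\beta e_1$ with $\beta\ge0$, and $A$ is tridiagonal with nonpositive off-diagonal entries. So Proposition~\ref{prop:tri} applies.

Let $(A',x')$ be any consistent pair, and put $H=A'-A$, so that $\|H\|\le M\kappa$. Inequality~\eqref{eq:cons} gives $\|A'x'-Ax^*\|\le2\nu$ at $t=0$, and then $\|Hx_t\|\le4\nu$ for all $t<k$. As $\|x_t-z_t\|\le k\nu$, we get $\|Hz_t\|=O(\nu)$. Evaluating at $t=\lfloor ik/(d+1)\rfloor$ for $i=1,\dots,d$ and inverting a Vandermonde system yields
\[
\pi_jk^j\|He_j\|=O(\nu)\qquad(1\le j\le d).
\]
Both $|x_j^*|$ and $|x_d^*|$ are $O(\pi_j/\kappa^j)$. Therefore
\begin{equation}\label{eq:cols}
\|He_j\|\,(|x_j^*|+|x_d^*|)=o(\kappa r)\qquad(j<d).
\end{equation}
Let $\tilde H=H-H_{dd}e_de_d^T$. Since $H$ is symmetric, $\|\tilde H\|=O(\max_{j<d}\|He_j\|)$. So~\eqref{eq:cols} shows that $\|\tilde H\|\,|x_d^*|$ and $\|\tilde Hx^*\|$ are $o(\kappa r)$. From $A'(x'-x^*)=-Hx^*+O(\nu)$ we deduce $\|x'-x^*\|\le M|x_d^*|+o(r)$. It follows that $\tilde H(x'-x^*)=o(\kappa r)$, and hence $\tilde Hx'=o(\kappa r)$. Finally,
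\[
A(x'-x^*)=-Hx'+O(\nu)=-H_{dd}\,x'_d\,e_d+o(\kappa r).
\]
Thus $X$ lies within distance $o(r)$ of the line $x^*+\reals A^{-1}e_d$. Together with Step~2, this places $X$ in a ball of radius $(1+o(1))r$.
\end{proof}

\section{Appendix}

\subsection{Auxiliary propositions}

The following four facts are standard, and we include short proofs.

\begin{proposition}\label{prop:fejer}
For $g\in(0,1]$ there is a polynomial $q_g$ of degree $N\le3\ell/\sqrt g$ such that $q_g(0)=1$, $\|q_g\|_1\le6^N$, and $u|q_g(u)|\le g\delta/2$ on $[g,1]$.
\end{proposition}

\begin{proof}
Let $j=\lceil2/\sqrt g\rceil$ and $F(u)=(1-T_j(1-2u))/(2j^2u)$, which has degree $j-1$. This is a normalized Fej\'er kernel: $F(\sin^2\phi)=\sin^2(j\phi)/(j\sin\phi)^2$. So $F(0)=1$ and $0\le F(u)\le g/(4u)$ on $(0,1]$. All roots of $F$ are positive, so its coefficients alternate in sign, and $\|F\|_1=F(-1)=(T_j(3)-1)/(2j^2)\le6^{j-1}$. Take $q_g=F^{\lceil\ell\rceil}$. Since $\lceil\ell\rceil\le3\ell/2$, its degree is as claimed. On $[g,1]$ we have $uq_g(u)\le g4^{-\ell}\le g\delta/2$, because $\delta\le1/8$.
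\end{proof}

\begin{proposition}\label{prop:interp}
Let $0<\rho\le1$, and let $\tilde q$ interpolate $u^j$ at $n$ distinct points of $[0,\rho]$. Then $\|\tilde q\|_1\le3^j\rho^{\max\{0,j-n\}}$. In particular, interpolating a polynomial $q$ of degree $N$ at points of $[0,1]$ gives a polynomial of norm at most $3^N\|q\|_1$.
\end{proposition}

\begin{proof}
In Newton's formula, the term of order $i\le\min\{j,n-1\}$ is a divided difference of size at most $\binom ji\rho^{j-i}$, multiplied by $i$ linear factors of norm at most $2$. Sum over $i$ and use $\sum_i\binom ji2^i=3^j$. The second claim follows by linearity.
\end{proof}

\begin{proposition}\label{prop:tri}
Let $A$ be a symmetric tridiagonal $d\times d$ matrix with nonpositive off-diagonal entries and $\kappa I\preceq A\preceq M\kappa I$. For $\beta\ge0$, let $x^*=\beta A^{-1}e_1$ and $\pi_j=\beta\prod_{i<j}|A_{i,i+1}|$, and define $z_t$ by~\eqref{eq:z}. Then $0\le x_j^*\le\pi_j/\kappa^j$ and $x_d^*=\pi_d/\det A$. For $t\le k\le1/\kappa$,
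\[
z_{t,j}=\frac{\pi_jk^j}{j!}\Big((t/k)^j+O(\kappa k+1/k)\Big),
\]
where the constant depends only on $d$ and $M$.
\end{proposition}

\begin{proof}
By Cramer's rule, $x_j^*=\pi_j\det(A_{>j})/\det A$, where $A_{>j}$ is the block with indices larger than $j$. The ratio $\det A/\det(A_{>j})$ is the determinant of a $j\times j$ Schur complement, so it is at least $\kappa^j$. Next,
\[
z_t=\beta\sum_{i\ge0}\binom t{i+1}(-A)^ie_1 .
\]
In coordinate $j$, the terms with $i<j-1$ vanish, and the term $i=j-1$ equals $\pi_j\binom tj$. A walk from $1$ to $j$ crosses each of the first $j-1$ edges, so $\beta|(A^i)_{j1}|\le3^i\pi_j(M\kappa)^{i-j+1}$. The terms with $i\ge j$ therefore sum to $O(\pi_jk^j\cdot\kappa k)$.
\end{proof}

\begin{proposition}\label{prop:smin}
Let $M$ be a fixed $m\times n$ matrix with $m\le n$, and let $\Gamma$ have independent standard Gaussian entries. With probability at least $3/4$, the smallest singular value of $M+\Gamma$ is at least $\sqrt{n-m+1}/(8m^{3/2})$.
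\end{proposition}

\begin{proof}
This singular value is at least $m^{-1/2}$ times the smallest distance from a row to the span of the other rows. Given the other rows, such a distance is at least the norm of a shifted standard Gaussian vector in dimension $j=n-m+1$. A ball of radius $\theta\sqrt j$ in $\reals^j$ has volume at most $(2\pi e\theta^2)^{j/2}$, hence Gaussian measure at most $(\theta\sqrt e)^j$. Take $\theta=1/(8m)$ and apply a union bound over the rows.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem[Anderson(1965)]{And65}
D.~G. Anderson. Iterative procedures for nonlinear integral equations. \emph{Journal of the ACM}, 12(4), 1965.

\bibitem[arXiv:2612.21818(2026)]{TP26}
\emph{Terminal and periodic extrapolation in gradient descent}. Preprint, arXiv:2612.21818, 2026.

\bibitem[Barr\'e et~al.(2020)]{BTA20}
M.~Barr\'e, A.~Taylor and A.~d'Aspremont. Convergence of constrained Anderson acceleration. arXiv:2010.15482, 2020.

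\bibitem[Batenkov et~al.(2021)]{BGY21}
D.~Batenkov, G.~Goldman and Y.~Yomdin. Super-resolution of near-colliding point sources. \emph{Information and Inference}, 10(2), 2021.

\bibitem[Bollapragada et~al.(2018)]{BSA18}
R.~Bollapragada, D.~Scieur and A.~d'Aspremont. Nonlinear acceleration of momentum and primal-dual algorithms. arXiv:1810.04539, 2018.

\bibitem[Borwein and Erd\'elyi(1997)]{BE97}
P.~Borwein and T.~Erd\'elyi. Markov- and Bernstein-type inequalities for polynomials with restricted coefficients. \emph{The Ramanujan Journal}, 1, 1997.

\bibitem[Cabay and Jackson(1976)]{CJ76}
S.~Cabay and L.~W. Jackson. A polynomial extrapolation method for finding limits and antilimits of vector sequences. \emph{SIAM Journal on Numerical Analysis}, 13(5), 1976.

\bibitem[Katz et~al.(2022)]{KDB22}
R.~Katz, N.~Diab and D.~Batenkov. Decimated Prony's method for stable super-resolution. arXiv:2210.13329, 2022.

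\bibitem[Luner and Grimmer(2024)]{LG24}
A.~Luner and B.~Grimmer. On averaging and extrapolation for gradient descent. arXiv:2402.12493, 2024.

\bibitem[Nesterov(2004)]{Nes04}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Scieur et~al.(2016)]{SAB16}
D.~Scieur, A.~d'Aspremont and F.~Bach. Regularized nonlinear acceleration. arXiv:1606.04133, 2016.

\bibitem[Scieur et~al.(2017)]{SAB17}
D.~Scieur, A.~d'Aspremont and F.~Bach. Nonlinear acceleration of stochastic algorithms. arXiv:1706.07270, 2017.

\bibitem[Scieur et~al.(2018)]{SOAB18}
D.~Scieur, E.~Oyallon, A.~d'Aspremont and F.~Bach. Online regularized nonlinear acceleration. arXiv:1805.09639, 2018.

\bibitem[Servedio et~al.(2012)]{STT12}
R.~Servedio, L.-Y. Tan and J.~Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In \emph{Conference on Learning Theory}, 2012.

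\bibitem[Sidi(2017)]{Sidi17}
A.~Sidi. \emph{Vector Extrapolation Methods with Applications}. SIAM, 2017.

\bibitem[Tsybakov(2009)]{Tsy09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}
}

\end{document}
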